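# Critical exponents for sensitivity in convex vector programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how regularly the optimal values of a convex vector program depend on its right-hand side when both the scalarization and the base point may be chosen freely. We consider programs with at least two objectives and well based ordering cones, whose scalarizations are solvable with locally bounded value. A point of differentiability is guaranteed if and only if the objective and constraint spaces are both finite-dimensional. For every other pair of Banach spaces there is a program with $C^1$ data and unique solutions whose optimal value vector is nowhere Gâteaux differentiable, whatever the scalarization. In Hilbert spaces the best guaranteed pointwise Hölder exponent is exactly $1/2$ for infinitely many objectives, even with one constraint. It is exactly $2/3$ for two objectives and infinitely many constraints.

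**Keywords:** Vector optimization; Sensitivity; Saddle function; Hölder continuity; Set-valued map

## 1. Introduction

Sensitivity analysis asks how the optimum of a program responds to a change in its right-hand side $b$. In vector programming the efficient set is seldom a point, so one must either differentiate the whole set, as in [1], or follow a distinguished part of it. A natural choice is the set of $T$-optimal values, which minimize the objective after composition with a strictly positive operator $T$. Balbás and Jiménez Guerra [2] studied these values assuming a Fréchet differentiable selection. Jiménez Guerra, Melguizo and Muñoz-Bouzo [3] passed to set-valued derivatives, and expressed the sensitivity of a convex program between Banach spaces through a dual solution and the sensitivity of that solution; see also [4]. These formulas leave open whether the derivatives exist for even one pair $(T,b)$, and what remains when they do not.

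In finite dimension, Mignot's theorem [5] gives differentiability at almost every pair; generic uniqueness of the optimal vector is also studied in [6]. In a Hilbert space, convex functions have quadratic upper estimates on a dense set [7,8]. Such an estimate gives Hölder stability of order $1/2$ by a classical argument [9]. In the negative direction, the regular points of a convex function on a Hilbert space can form a null set [10,11] (see [12] for recent work), and an individual solution path can have infinite length even in the plane [13]. These examples do not exclude a favourable choice of $T$ and $b$.

The present paper allows that choice and determines what it can achieve. We assume at least two objectives, well based cones, and solvable scalarizations with locally bounded value. Theorem 11 shows that a point of differentiability is guaranteed exactly when the objective space $Y$ and the constraint space $Z$ are finite-dimensional. For Hilbert spaces, Theorems 9 and 10 give the largest Hölder exponent that every program attains at some pair $(T,b)$:

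$$
\tfrac12\ \text{ if }\dim Y=\infty,\qquad\qquad \tfrac23\ \text{ if }\dim Y=2\text{ and }\dim Z=\infty .
$$

The examples proving optimality work simultaneously for every $T$, every $b$ and every selection of optimal values. When $3\le\dim Y<\infty=\dim Z$, we only prove that the exponent lies in $[1/2,2/3]$.

The paper is organized as follows. Section 2 fixes the notation and reduces the construction of programs to that of saddle functions. Section 3 contains the estimate behind the exponent $2/3$, and a construction modelled on Lévy's interpolation of Brownian motion which shows that both exponents are sharp. Section 4 builds smooth finite-dimensional saddle functions with large mixed variation throughout a prescribed ball. It uses the parallel transport map of [14] and a separation of scales in the spirit of Nash [15]. Section 5 proves the sensitivity theorems.

## 2. Notations and preliminaries

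Let $X,Y,Z$ be real Banach spaces with $\dim Y\ge2$ and $Z\ne\{0\}$. The spaces $Y$ and $Z$ are ordered by closed convex pointed cones $Y_+\neq\{0\}$ and $Z_+$. A cone is *well based* if some continuous functional $\phi$ satisfies $\|z\|\le\phi(z)$ on it. Examples are $\{0\}$, Lorentz cones, and all closed pointed convex cones in finite dimension.

Given a convex set $B\subset X$, convex maps $f:B\to Y$ and $g:B\to Z$, and an open convex set $V\subset Z$, consider for $b\in V$ the program

$$
\operatorname{Min} f(x),\qquad x\in B,\quad g(x)\le b. \tag{$1_b$}
$$

For $T\in Y^*$, let $v(T,b)$ be the infimum of $Tf$ on the feasible set. Points attaining it are *$T$-optimal solutions*, and $\Lambda(T,b)$ is the set of their images under $f$. Writing $\partial$ for the subdifferential of a convex function or the superdifferential of a concave one, we have

$$
\Lambda(T,b)\subset\partial_Tv(T,b). \tag{2}
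$$

A *Lagrange $T$-multiplier* is a positive $L\in Z^*$ with $\inf_B\,[Tf+L(g-b)]=v(T,b)$.

Fix $y_0\in Y_+\setminus\{0\}$, a closed hyperplane $Y_0\not\ni y_0$ through the origin, and the projection $\pi$ onto $Y_0$ along $y_0$. A *weight* is any $T\in Y^*$ with $Ty_0>0$. Our examples treat all weights. They therefore also cover the strictly positive lattice-valued operators $T$ of [3], because a $T$-optimal solution is $w^*T$-optimal for every positive functional $w^*$.

If $Y_+$ is well based, the interior $\Theta$ of its dual cone is nonempty. We call a program *regular* if, on $\Theta\times V$, the sets $\Lambda(T,b)$ are nonempty and $v$ is locally bounded. Then $v$ is concave in $T$, convex in $b$ and locally Lipschitz. We say that $\Lambda(T,\cdot)$ is *$\gamma$-calm* at $b$ if $\Lambda(T,b)=\{y\}$ and, for some $C$,

$$
\|y'-y\|\le C\|b'-b\|^\gamma\qquad\text{for all $b'$ near $b$ and all } y'\in\Lambda(T,b').
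$$

The *adjacent derivative* [16] of $\Lambda(T,\cdot)$ at $(b,y)$ in a direction $d$ consists of the vectors $\dot y$ with the following property. For every $t_n\downarrow0$ there are $d_n\to d$ and $\dot y_n\to\dot y$ such that $y+t_n\dot y_n\in\Lambda(T,b+t_nd_n)$.

We use three known results.

**(F1)** At almost every interior point of its domain, a monotone operator on $\mathbb R^n$ is single-valued and all its selections are differentiable [5], [17, Theorem 12.65].

**(F2)** If $\varphi$ is continuous and convex on an open convex subset of a Hilbert space, there is a dense set of points $p$ with $\xi\in\partial\varphi(p)$ and $C$ such that $\varphi(p+u)\le\varphi(p)+\langle\xi,u\rangle+C|u|^2$ for small $u$ [7,8].

**(F3)** Every finite-dimensional Euclidean space has a linear embedding $J$ into every infinite-dimensional Banach space with $|x|\le\|Jx\|\le2|x|$ [18].

Let $D$ be the open unit ball of $Z$.

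**Lemma 1.** *Let $Z_+$ be well based, $H$ a Hilbert space and $J:H\to Y_0$ a bounded linear map. Let $\Phi:H\times D\to\mathbb R$ be continuous, convex and $K$-Lipschitz in $z$, and such that $\Phi(\theta,z)+\frac12|\theta|^2$ is concave in $\theta$. Then there is a program with $V=D$, continuous $f$ and linear $g$ such that, whenever $Ty_0=1$,*

$$
\pi\Lambda(T,b)=J\,\partial_\theta\Phi(J^*T,b).
$$

*The program is regular if $Y_+$ is well based. If $\Phi$ is $C^1$, then $f$ is $C^1$, and the $T$-optimal solution and Lagrange $T$-multiplier exist, are unique and depend continuously on $(T,b)$.*

*Proof.* The function $\Psi(x,z)=\sup_\theta[\Phi(\theta,z)-\langle\theta,x\rangle]$ is convex and locally bounded on $B=H\times D$, hence continuous. Put

$$
f(x,z)=\bigl(\Psi(x,z)-(K+1)\phi(z)\bigr)y_0+Jx,\qquad g(x,z)=z .
$$

Let $\theta=J^*T$. By conjugacy, the minimum of $Tf(\cdot,z)$ is $\Phi(\theta,z)-(K+1)\phi(z)$, and it is attained exactly on $\partial_\theta\Phi(\theta,z)$. This minimum is strictly decreasing in $z$ for the order of $Z$. Thus it equals $v(T,z)$, and the $T$-optimal solutions of $(1_b)$ are the pairs $(x,b)$ with $x\in\partial_\theta\Phi(\theta,b)$.

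If $\Phi$ is $C^1$, strong concavity makes the maximizer $\theta(x,z)$ in the definition of $\Psi$ continuous. Then $(-\theta,D_z\Phi(\theta,z))$ is a continuous selection of $\partial\Psi$, so $\Psi$ is $C^1$. The only multiplier is $-D_bv(T,b)$. ∎

Below, $p$ is a variable in a Hilbert space and $s$ is real. The symbol $\nabla$ denotes the gradient in $p$, and a prime on a function denotes its derivative in $s$.

## 3. Saddle functions on a Hilbert space

**Theorem 2.** *Let $\Omega$ be an open convex subset of a Hilbert space and $I=[\alpha,\beta]$. Let $w:\Omega\times I\to\mathbb R$ be Lipschitz, convex in $p$ and concave in $s$. For every $p$ in a dense subset of $\Omega$ and almost every $s$, there is $C$ such that*

$$
|\xi-w'(p,s)|\le C|u|^{2/3}\qquad\text{for all small $u$ and all }\xi\in\partial_sw(p+u,s).
$$

*Proof.* Let $K$ be a Lipschitz constant of $w$. For a concave $K$-Lipschitz function $\varphi$ on $I$, put

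$$
\mathcal E[\varphi]=\int_{-K}^K\max_{s\in I}\bigl(\varphi(s)-as\bigr)\,da
=K\bigl(\varphi(\alpha)+\varphi(\beta)\bigr)+\frac12\int_I\varphi'^2+\frac12K^2|I| .
$$

The equality holds because the maximum is $\varphi(\alpha)-a\alpha+\int_I(\varphi'-a)_+$. The first expression shows that $\mathcal E$ is increasing in $\varphi$, and that $\mathcal E(p):=\mathcal E[w(p,\cdot)]$ is convex and continuous.

Since $w(p+u/2,\cdot)\le\frac12\bigl(w(p,\cdot)+w(p+u,\cdot)\bigr)$, the second expression gives

$$
\frac18\int_I\bigl(w'(p+u,x)-w'(p,x)\bigr)^2dx\le\frac{\mathcal E(p)+\mathcal E(p+u)}2-\mathcal E(p+u/2).
$$

At a point $p$ supplied by (F2), the integral is therefore $O(|u|^2)$.

For almost every interior $s$ there is $M$ such that $|w'(p,x)-w'(p,s)|\le M|x-s|$ for almost every $x\in I$. Enlarge $M$ so that $[s-K/M,s+K/M]\subset I$. Let $\xi\in\partial_sw(p+u,s)$ and $\Delta=\xi-w'(p,s)$. If $\Delta>0$, concavity gives $w'(p+u,x)-w'(p,x)\ge\Delta/2$ almost everywhere on $(s-\Delta/(2M),s)$. Hence $\Delta^3=O(|u|^2)$. If $\Delta<0$, use the corresponding interval to the right of $s$. ∎

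We turn to the extremal examples. Fix $0<\tau\le1/100$, put $\eta=\tau^2$, and let $(e_k)_{k\ge0}$ be the canonical basis of $\ell_2$. We construct countably many *vertices* $(x_n,s_n,\zeta_n)$, with $|x_n|=1$, distinct *levels* $s_n\in[0,1]$, and $\zeta_n\le0$.

Start with $(e_0,0,0)$ and $(e_1,1,0)$. At step $k\ge2$, take two existing vertices $i,j$ and a rational open interval $I\subset(s_i,s_j)$. Choose two distinct unused levels $s^+,s^-\in I$. For each sign, write $s^\pm=\lambda s_i+(1-\lambda)s_j$, put $\bar x=\lambda x_i+(1-\lambda)x_j$, and add the vertex

$$
\bigl(\bar x\pm\sigma e_k,\ \ s^\pm,\ \ \lambda\zeta_i+(1-\lambda)\zeta_j-\eta_k\bigr),
\qquad \sigma=\sqrt{1-|\bar x|^2},\quad \eta_k=\Bigl(1-\frac1k\Bigr)\eta .
$$

Arrange the steps so that every admissible triple $(i,j,I)$ is treated infinitely often.

Put $a_n(p)=\langle p,x_n\rangle+\zeta_n$. A vertex $n$ created at step $k$ satisfies

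$$
a_n(p)=\lambda a_i(p)+(1-\lambda)a_j(p)-\eta_k\pm\sigma p_k . \tag{3}
$$

**Lemma 3.** (a) *For all vertices, $|x_m-x_n|^2\ge2|s_m-s_n|$. A vertex $n$ created from $i,j$ has $\sigma^2\ge\min(s_n-s_i,\,s_j-s_n)$.*

(b) *Let $|p|\le1$, and let $c$ be the least concave function on $[0,1]$ with $c(s_n)\ge a_n(p)$ for all $n$. Then the slopes of $c$ on $[1/8,7/8]$ are bounded by $16$ in absolute value, and*

$$
\limsup_n\,\bigl(a_n(p)-c(s_n)\bigr)\le-\eta .
$$

*Moreover, every open subinterval of $[0,1]$ contains a level $s_n$ with $a_n(p)>c(s_n)-\eta$.*

*Proof.* (a) We prove $\langle x_m,x_n\rangle\le1-|s_m-s_n|$ by induction. It holds for the two initial vertices. By convexity of the absolute value, it passes to convex combinations of pairs $(x,s)$. Adding $\pm\sigma e_k$ does not change inner products with earlier vertices, and does not increase the inner product of the two new ones. Finally,

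$$
\sigma^2=\lambda(1-\lambda)|x_i-x_j|^2\ge\frac{2(s_n-s_i)(s_j-s_n)}{s_j-s_i}\ge\min(s_n-s_i,\,s_j-s_n).
$$

(b) The initial vertices give $c\ge-1$, and $\zeta_n\le0$ gives $c\le1$. This bounds the slopes. The upper limit follows from (3), since $p_k\to0$.

Consider the two initial vertices together with the finitely many satisfying $a_n(p)>c(s_n)-\eta/2$. Let $c_0$ be their least concave majorant, and let $\Delta=\sup(c-c_0)$. Every vertex lies below $c_0+\max(0,\Delta-\eta/2)$, hence so does $c$. Thus $\Delta=0$, and $c$ is polygonal with its corners at vertices.

Every open interval contains a rational interval $I$ lying between two consecutive corners $i,j$. At a step treating $(i,j,I)$, one of the two signs in (3) gives $a_n(p)\ge c(s_n)-\eta_k>c(s_n)-\eta$. ∎

**Theorem 4.** *There is a function $w:\ell_2\times\mathbb R\to\mathbb R$, convex and $1$-Lipschitz in $p$, concave and $20$-Lipschitz in $s$, with $w(0,0)=0$, such that the following hold whenever $|p|\le1$ and $1/4\le s\le3/4$.*

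(a) *There are $s',s''$ within $4\tau$ of $s$ such that $w(\cdot,s')$ and $w(\cdot,s'')$ are affine near $p$, and their gradients are at distance at least $\sqrt\tau$.*

(b) *There are $r\in(0,300\sqrt\tau]$ and points $p^\pm$ within $r$ of $p$ such that $\xi^+-\xi^-\ge r^{2/3}/4$ whenever $\xi^\pm\in\partial_sw(p^\pm,s')$ and $|s'-s|\le\tau/8$.*

*Proof.* Define

$$
w(p,s)=\min_{|L|\le20}\ \sup_n\,\bigl[a_n(p)-s_n^2+L(s-s_n)\bigr].
$$

The supremum is jointly convex in $(p,L)$, so $w$ is convex in $p$. The other global properties are immediate. Directly from the definition, if $|L|\le20$ and $n$ maximizes $a_m(p)-s_m^2-Ls_m$ over $m$, then

$$
w(p,s_n)=a_n(p)-s_n^2,\qquad L\in\partial_sw(p,s_n). \tag{4}
$$

Let $c$ be as in Lemma 3.

(a) Choose a vertex $i$ with $s_i\in(s+2\tau,s+3\tau)$ and $a_i(p)>c(s_i)-\eta$. Let $\ell$ be a supporting line of $c$ at $s_i$, and put

$$
d_m=a_m(p)-\ell(s_m)-(s_m-s_i)^2 .
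$$

We have $d_i>-\eta\ge\limsup d_m$. Thus the maximum of $d_m$ is attained on a finite set, with a positive gap to all other values. Since $d_m\le-(s_m-s_i)^2$, the levels of the maximizers are within $\tau$ of $s_i$.

Let $n$ be the maximizer with the largest level. The levels are distinct, so for small $\delta>0$ the index $n$ is the only maximizer of $d_m+\delta s_m$, again with a positive gap. Up to a constant, this expression is $a_m(p)-s_m^2-Ls_m$, where $L=\ell'-2s_i-\delta$ and $|L|\le20$. The gap persists near $p$, because all $a_m$ are $1$-Lipschitz. By (4), $w(\cdot,s_n)$ is affine near $p$ with gradient $x_n$, and $s_n\in(s+\tau,s+4\tau)$.

The same argument gives a level in $(s-4\tau,s-\tau)$. Lemma 3(a) separates the two gradients.

(b) Put $t=\tau/4$. Let $L_1\ge L_2$ be slopes of supporting lines of $c$ at $s-3t$ and $s+3t$. Denote the first line by $\ell$, and put $\vartheta=L_1-L_2\le32$. Then $0\le\ell-c\le6t\vartheta$ on $[s-3t,s+3t]$.

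Choose vertices $i,j$ with levels in $(s-3t,s-2t)$ and $(s+2t,s+3t)$, both lying less than $\eta$ below $c$. Let $n$ be a vertex created from $i,j$, with the plus sign and with level in $(s+t/2,s+t)$. Take it from a step $k\ge4$ so late that $|p_l|\le\eta/4$ for all $l\ge k$. Then $\sigma\ge\sqrt t$, and (3) gives

$$
\ell(s_n)-6t\vartheta-3\eta\le a_n(p)\le\ell(s_n).
$$

Choose $p^+=p+\rho e_k$ so that $a_n(p^+)=\ell(s_n)+\eta$. Then

$$
0<\rho\le\frac{6t\vartheta+4\eta}{\sqrt t}\le r:=8\sqrt\tau\,(\vartheta+\tau)\le300\sqrt\tau .
$$

We claim that $a_m(p^+)\le\ell(s_m)+\eta/2$ for every $m\ne n$. For earlier vertices, and for the other vertex of step $k$, we have $a_m(p^+)\le a_m(p)\le\ell(s_m)$. For a later vertex, induction puts its two parents below $\ell+\eta$. Formula (3) then puts the vertex below $\ell+\eta-\frac34\eta+\frac14\eta$, as claimed.

Set $L=L_1-2s_n+\tau$. For $m\neq n$ and $x=s_m-s_n$, the value of $a_m(p^+)-s_m^2-Ls_m$ exceeds its value at $n$ by at most

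$$
-\eta/2-x^2-\tau x<0 .
$$

By (4), $L\in\partial_sw(p^+,s_n)$. Concavity now gives

$$
\xi^+\ge L_1-2s-2t+\tau\qquad\text{for }\xi^+\in\partial_sw(p^+,s'),\quad s'\le s+t/2 .
$$

Repeat the argument with the second supporting line and a level in $(s-t,s-t/2)$. This gives $p^-$ within $r$ of $p$ such that $\xi^-\le L_2-2s+2t-\tau$ for $s'\ge s-t/2$. Therefore $\xi^+-\xi^-\ge\vartheta+\tau\ge r^{2/3}/4$. ∎

## 4. Smooth saddle functions with large mixed variation

The preceding construction uses infinitely many orthogonal directions and is not smooth. For general Banach spaces we need finite-dimensional examples. We begin with the parallel transport map of [14], composed with the projection onto a sphere.

**Lemma 5.** *Let $E$ be a Euclidean space of finite dimension at least two. There are a Hilbert space $H_E$ and a smooth map $\Gamma:H_E\to E$, with $|\Gamma|=1$ and $\|D^n\Gamma\|\le1$ for all $n$, such that $A=D\Gamma(p)^*$ has the following properties.*

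(a) *For $z\perp\Gamma(p)$ we have $|Az|=|z|$ and $D\Gamma(p)Az=z$. If also $|z|=1$, then $\Gamma(p+\frac\pi2Az)=z$.*

(b) *If $z=D\Gamma(p)u$ and $u_0=u-Az$, then $|u|^2=|z|^2+|u_0|^2$ and*

$$
\bigl|D^2\Gamma(p)[u,u]+|z|^2\Gamma(p)\bigr|\le2|z||u_0|+|u_0|^2 .
$$

(c) *The set $\{D\Gamma(p)^*z:|p|,|z|\le R\}$ is relatively compact for every $R$.*

*Proof.* Give the skew-symmetric operators on $E$ the norm $|M|^2=\frac12\operatorname{tr}M^*M$, which dominates the operator norm. Let $H_E$ be the $L^2$ space of maps from $[0,1]$ to these operators. Fix a unit vector $e$, solve $\dot U_p=pU_p$ with $U_p(0)=I$, and put $\Gamma(p)=U_p(1)e$. Differentiating a product shows that

$$
\Gamma(p+u)=U_p(1)\,\Gamma(U_p^{-1}uU_p).
$$

Conjugation by $U_p$ is an isometry of $H_E$. It is therefore enough to prove the derivative bounds, (a) and (b) at $p=0$.

The derivative bounds follow from the series

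$$
\Gamma(u)=\sum_{n\ge0}\int_{1>t_1>\dots>t_n>0}u(t_1)\cdots u(t_n)\,e\,dt .
$$

For $z\perp e$, the vector $Az$ is the constant function with value $M_z:\xi\mapsto\langle e,\xi\rangle z-\langle z,\xi\rangle e$. This operator generates a plane rotation, which proves (a). Also $D^2\Gamma(0)[Az,Az]=M_z^2e=-|z|^2e$, and (b) follows by bilinearity.

The vectors in (c) are functions $U_pM_zU_p^{-1}$ with $p$ and $z$ bounded. They form a bounded subset of the Sobolev space $H^1$, which proves (c). ∎

For an orthogonal decomposition $E=E_0\oplus E_1\oplus E_2$, let $\Gamma_i$ be the components of $\Gamma$, and put

$$
\psi_i(s)=\cos\Bigl(\sqrt2\,s-\frac{2\pi i}3\Bigr),\qquad q(p,s)=\sum_{i=0}^2\psi_i(s)|\Gamma_i(p)|^2 .
$$

Then $|q|\le1$, $q''=-2q$ and $\|D_p^2q\|\le4$. Also $\sum\psi_i=0$ and $\sum\psi_i^2=3/2$.

Let $\mathcal A$ be the class of $C^2$ functions $h:H\times\mathbb R\to\mathbb R$, where $H$ is any Hilbert space, such that:

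- $h$ and its first and second derivatives are bounded;
- $D_p^2h\ge-I$ and $h''\le1$;
- $\nabla h'$ has relatively compact range on $\{|p|\le R\}\times\mathbb R$ for every $R$.

We consider two properties of such a function. Each is required at every $(p,s)$ and for every closed subspace $F\subset H$ of codimension at most $r$. The orthogonal projection onto $F$ is $\Pi_F$.

**P$(r,\lambda)$, with scales $\tau_1,\dots,\tau_m$.** For all $t_k\in[\tau_k,2\tau_k]$,

$$
\sum_{k=1}^m\Bigl|\Pi_F\frac{\nabla h(p,s+t_k)-\nabla h(p,s)}{t_k}\Bigr|^2\ge\lambda^2 .
$$

**Q$(r,\lambda)$, with scale $\tau$.** For every $\rho\in[\tau,2^r\tau]$ there are $u^\pm\in F$ with $|u^\pm|\le\rho$ and

$$
h'(p+u^+,s)-h'(p+u^-,s)\ge\lambda\rho .
$$

Either property can be *truncated*. Given $R$ and $\lambda'<\lambda$, there is a finite-dimensional $H_0\subset H$ such that the restriction of $h$ has the property at all $|p|\le R$, with $\lambda'$ and the same scales. To see this, use compactness to make $\Pi_{H_0^\perp}\nabla h'$ uniformly small on a sufficiently large ball. For $F\subset H_0$, apply the property to $F\oplus H_0^\perp$ and discard the components in $H_0^\perp$.

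**Lemma 6.** *There is $c_0>0$ such that, for every integer $r\ge0$, the class $\mathcal A$ contains a function satisfying $\mathrm P(r,c_0(r+1)^{-3/2})$ with $3(r+1)$ scales, and a function satisfying $\mathrm Q(r,c_0(r+1)^{-1})$.*

*Proof.* Put $n=r+1$ and $d(\varphi,t)=(\sin(\varphi+t)-\sin\varphi)/t$. Choose one value of $t$ in each of $[\frac1{16},\frac18]$, $[\frac14,\frac12]$ and $[1,2]$. The three values of $d(\varphi,t)$ cannot all be equal. Otherwise a line would meet the sine curve four times in an interval shorter than $\pi$, contrary to Rolle's theorem. By compactness, two of the values differ by at least an absolute constant $\delta\in(0,1)$.

With $\rho=\delta/(128n)$, define on $\mathbb R^n\times\mathbb R$

$$
h(p,s)=\frac1n\sum_{j=1}^n\rho^{2j}\cos\frac{s-p_j}{\rho^j}.
$$

Use the scales $\rho^j/16$, $\rho^j/4$ and $\rho^j$. The $j$th coordinate of the difference quotient of $\nabla h$ with step $t$ is $d\bigl((s-p_j)/\rho^j,\,t/\rho^j\bigr)/n$. For each $j$, two of the three quotients with steps of order $\rho^j$ differ by at least $\delta/n$ in coordinate $j$. They differ by at most $64\rho/n$ in every other coordinate.

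Take a unit vector $u\in F$ and an index $j$ with $|u_j|\ge n^{-1/2}$. The difference of those two quotients has inner product at least $\frac\delta2n^{-3/2}$ with $u$, in absolute value. This proves P.

For Q, take $\dim E_i=r+2$. Given a subspace $F\subset H_E$ of codimension at most $r$, each $E_i$ contains a unit vector $z\perp\Gamma(p)$ with $Az\in F$. By Lemma 5(a), $q'(p+\frac\pi2Az,s)=\psi_i'(s)$. Two of these three values differ by more than $2$. Now put

$$
h(p_0,\dots,p_r,s)=\frac1{4n}\sum_{j=0}^r4^j\,q(2^{-j}p_j,2^{-j}s).
$$

For $\rho\in[2,2^{r+1}]$, choose $j$ with $2^{j+1}\le\rho<2^{j+2}$ and vary only $p_j$. This gives $\mathrm Q(r,1/(8n))$ with scale $2$. ∎

The constants in Lemma 6 decay polynomially in $r$. The next lemma gains a fixed factor each time $r$ is reduced by two.

**Lemma 7.** *If some $h\in\mathcal A$ satisfies $\mathrm P(r+2,\lambda)$ or $\mathrm Q(r+2,\lambda)$, then some $\tilde h\in\mathcal A$ satisfies the same property with parameters $(r,1.003\lambda)$ and the same number of scales.*

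*Proof.* Put $a=10^{-2}$ and $\nu=10^4$, and let $\varepsilon>0$ be small. Truncate $h$ to a subspace $H_0$, with $R=1/\varepsilon$ and $\lambda'=0.9999\lambda$. Let each $E_i$ be the orthogonal sum of copies $E_{i1},\dots,E_{i\nu}$ of $H_0$. All $O$-terms below are uniform in $p,s,F$. They are independent of $H_0$, since the bounds in Lemma 5 do not depend on the dimension.

*Step 1: the curvature left by $aq$.* Put

$$
\kappa=1+2aq,\qquad c_i=1+2a(\psi_i-q)-8a^2,\qquad \mu_i=(1+\psi_i)/3 .
$$

Then $1-aq''=\kappa$. With $z=(z_0,z_1,z_2)=D\Gamma(p)u$, Lemma 5(b) gives

$$
\begin{aligned}
|u|^2+aD_p^2q[u,u]&\ge\sum_i\bigl(1+2a(\psi_i-q)\bigr)|z_i|^2+(1-2a)|u_0|^2-4a|z||u_0|\\
&\ge\sum_ic_i|z_i|^2 .
\end{aligned}\tag{5}
$$

Since $\sum\mu_i=1$ and $\sum\mu_i\psi_i=1/2$, we have

$$
\kappa\sum_i\mu_ic_i=(1+2aq)(1+a-2aq-8a^2)\ge1+a-14a^2 . \tag{6}
$$

Thus the product of the curvatures available in the two variables exceeds one at every point. This is the source of the gain.

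*Step 2: the new function.* Put $n_i=\nu\mu_i\kappa/c_i\in[0,\nu]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\alpha_{il}=c_i\chi(n_i-l)$ for $1\le l\le\nu$. Then

$$
0\le\alpha_{il}\le c_i,\qquad \frac1\nu\sum_{i,l}\alpha_{il}\le\kappa . \tag{7}
$$

At a given $(p,s)$, let $\mathcal I=\{(i,l):l\le n_i-1\}$, on which $\alpha_{il}=c_i$. By (6),

$$
1.0079\le S:=\frac1\nu\sum_{(i,l)\in\mathcal I}c_i^2\le1.1 .
$$

Define

$$
\tilde h(p,s)=aq(p,s)+\varepsilon^2\sum_{i,l}\alpha_{il}(p,s)\,h\Bigl(\frac{\Gamma_{il}(p)}\varepsilon,\frac s{\varepsilon\sqrt\nu}\Bigr).
$$

In a second derivative of the last term, all contributions are $O(\varepsilon)$ except those containing a second derivative of $h$. Hence (5) and (7) give $D_p^2\tilde h\ge-(1+O(\varepsilon))I$ and $\tilde h''\le1+O(\varepsilon)$. The compactness condition follows from Lemma 5(c). After division by $1+O(\varepsilon)$, the function belongs to $\mathcal A$.

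Fix $(p,s)$ and a closed subspace $F\subset H_E$ of codimension at most $r$. Put

$$
F_{il}=\{z\in E_{il}:\ z\perp\Gamma(p),\ Az\in F,\ Az\perp\nabla q'(p,s)\}.
$$

Each $F_{il}$ has codimension at most $r+2$ in $E_{il}$, and $A$ maps $\bigoplus F_{il}$ isometrically into $F$. Write $x_{il}=\Gamma_{il}(p)/\varepsilon$ and $\bar s=s/(\varepsilon\sqrt\nu)$, and note that $|x_{il}|\le1/\varepsilon$.

*Step 3: property P.* Multiply the scales by $\varepsilon\sqrt\nu$. For $t=\varepsilon\sqrt\nu\,t_k$,

$$
\begin{aligned}
\frac{\nabla\tilde h(p,s+t)-\nabla\tilde h(p,s)}t={}&a\nabla q'(p,s)\\
&+\frac1{\sqrt\nu}A\Bigl(\alpha_{il}\frac{\nabla h(x_{il},\bar s+t_k)-\nabla h(x_{il},\bar s)}{t_k}\Bigr)_{i,l}+O(\varepsilon).
\end{aligned}
$$

Project onto $A(\bigoplus F_{il})$. The first term vanishes. By Lemma 5(a), the squared norms of the projections of the second term, summed over $k$, total at least $S\lambda'^2$. So P holds with constant $\sqrt{1.0079}\,\lambda'-O(\varepsilon)$.

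*Step 4: property Q.* Use the scale $\tilde\tau=2\varepsilon\sqrt\nu\,\tau$. Given $\rho\in[\tilde\tau,2^r\tilde\tau]$, the radii $\rho_i=c_i\rho/(\varepsilon\sqrt{\nu S})$ belong to $[\tau,2^{r+2}\tau]$. For $(i,l)\in\mathcal I$, choose $u_{il}^\pm\in F_{il}$ by property Q at $(x_{il},\bar s)$ with radius $\rho_i$. Put $u_{il}^\pm=0$ otherwise.

The vectors $u^\pm=\varepsilon A(u^\pm_{il})_{i,l}$ lie in $F$ and have norm at most $\rho$. Moreover,

$$
\Gamma_{il}(p+u^\pm)/\varepsilon=x_{il}+u_{il}^\pm+O(\varepsilon),\qquad q'(p+u^\pm,s)=q'(p,s)+O(\varepsilon^2).
$$

Consequently

$$
\tilde h'(p+u^+,s)-\tilde h'(p+u^-,s)\ge\frac{\varepsilon\lambda'}{\sqrt\nu}\sum_{\mathcal I}c_i\rho_i-O(\varepsilon^2)=\bigl(\sqrt S\,\lambda'-O(\varepsilon)\bigr)\rho .
$$

Since $0.9999\sqrt{1.0079}>1.003$, a small $\varepsilon$ completes the proof in both cases. ∎

**Theorem 8.** *Let $N,R,\delta>0$. For either statement below, there are a finite-dimensional Euclidean space $H$, a number $\tau\in(0,\delta]$ and a function $h\in\mathcal A$ on $H\times\mathbb R$, with $|h|+|Dh|\le\delta$, such that the statement holds for all $|p|\le R$ and all $s$.*

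(a) *For some $t_0\in[\tau,\delta]$, we have $|\nabla h(p,s+t)-\nabla h(p,s)|\ge Nt$ for all $t\in[t_0,2t_0]$.*

(b) *The oscillation of $h'(\cdot,s)$ on the closed ball of center $p$ and radius $\tau$ is at least $N\tau$.*

*Proof.* Start from Lemma 6 with $r=2d$ and apply Lemma 7 $d$ times. We obtain $\mathrm P(0,\lambda)$ with $m=6d+3$ scales, or $\mathrm Q(0,\lambda)$, where $\lambda\ge c_0\,1.003^d(2d+1)^{-3/2}$. Take $d$ so large that $\lambda>2N\sqrt m$.

The rescaling $h\mapsto\varepsilon^2h(p/\varepsilon,s/\varepsilon)$ preserves $\mathcal A$ and both properties. It makes the scales and $|h|+|Dh|$ as small as required. Then truncate. This gives (b). For (a), apply P with each $t_k$ minimizing the norm of the difference quotient on $[\tau_k,2\tau_k]$. ∎

## 5. Sensitivity analysis

We first state what every regular program satisfies. Parts (a) and (b) are standard consequences of (F1) and (F2), included for comparison.

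**Theorem 9.** *Let $Y$ and $Z$ be Hilbert spaces, let $Y_+$ be well based, and let the program be regular.*

(a) *If both spaces are finite-dimensional, then for almost every $(T,b)\in\Theta\times V$ the set $\Lambda(T,b)$ is a singleton and every selection of $\Lambda(T,\cdot)$ is differentiable at $b$.*

(b) *For every $b\in V$ there is a dense set of $T\in\Theta$ for which $\Lambda(T,\cdot)$ is $\frac12$-calm at $b$.*

(c) *If $\dim Y=2$, there is a dense set of pairs $(T,b)\in\Theta\times V$ for which $\Lambda(T,\cdot)$ is $\frac23$-calm at $b$.*

*Proof.* (a) Apply (F1) to the monotone operator $(-\partial_Tv)\times\partial_bv$ and use (2).

(b) By (F2), for a dense set of $T$ there are $y$ and $C$ such that $v(T+S,b)\ge v(T,b)+Sy-C\|S\|^2$ for small $S$. Let $K$ be a local Lipschitz constant of $v$. For $y'\in\Lambda(T,b')$, (2) gives

$$
S(y-y')\le C\|S\|^2+2K\|b'-b\| .
$$

Maximize over $\|S\|=\|b'-b\|^{1/2}$. When $b'=b$, let $S\to0$ instead.

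(c) Given $(T_0,b_0)\in\Theta\times V$, choose $T_1$ linearly independent of $T_0$. Apply Theorem 2 near $(b_0,0)$ to $w(b,s)=v(T_0+sT_1,b)$. Every $y\in\Lambda(T_0+sT_1,b)$ satisfies

$$
T_1y\in\partial_sw(b,s),\qquad (T_0+sT_1)y=w(b,s).
$$

These two functionals are coordinates on $Y$. Theorem 2 controls the first coordinate, and the second is locally Lipschitz in $b$. ∎

The next theorem shows that the orders in (b), for infinite-dimensional $Y$, and in (c), for infinite-dimensional $Z$, admit no improvement.

**Theorem 10.** *Let $Y$ and $Z$ be Hilbert spaces, not both finite-dimensional, and let $Z_+$ be well based. Put $\gamma=1/2$ if $\dim Y=\infty$, and $\gamma=2/3$ otherwise. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(r)=o(r^\gamma)$ as $r\downarrow0$.*

*There is a program with continuous $f$ and linear $g$, regular if $Y_+$ is well based, with the following property. For every weight $T$, all the sets $\Lambda(T,b)$ are nonempty, and every selection $y(\cdot)$ of $\Lambda(T,\cdot)$ satisfies*

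$$
\limsup_{b'\to b}\frac{\|y(b')-y(b)\|}{\omega(\|b'-b\|)}=\infty\qquad\text{at every }b\in V .
$$

*Proof.* Choose $\tau_j\downarrow0$, with $\tau_j\le1/100$, such that $\omega(r)\le8^{-j}r^\gamma$ for $r\le300\sqrt{\tau_j}$. Let $w_j$ be the function of Theorem 4 for $\tau_j$. We normalize $Ty_0=1$.

Suppose first that $\dim Y=\infty$. Let $H$ be the orthogonal sum of countably many copies of $\ell_2$, and let $J:H\to Y_0$ be an isometry. Fix a unit vector $z_0\in Z$, and apply Lemma 1 to

$$
\Phi(\theta,z)=-\frac12|\theta|^2-\sum_{j\ge1}2^{-j}w_j\Bigl(\theta_j,\frac12+\frac{\langle z,z_0\rangle}4\Bigr).
$$

Let $\theta=J^*T$ and $b\in D$. For large $j$ we have $|\theta_j|\le1$. Theorem 4(a) then gives $b',b''\in b+\mathbb Rz_0$, within $16\tau_j$ of $b$, at which the $j$th component of $\partial_\theta\Phi(\theta,\cdot)$ is uniquely determined. The two components differ by at least $2^{-j}\sqrt{\tau_j}$. Every selection therefore satisfies

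$$
\|\pi y(b')-\pi y(b'')\|\ge2^{-j}\sqrt{\tau_j}\ge4^{j-1}\omega(16\tau_j).
$$

The assertion follows from the triangle inequality.

Otherwise $\dim Z=\infty$. Choose mutually orthogonal copies of $\ell_2$ in $Z$, and let $z_j$ be the projection of $z$ onto the $j$th copy. Convolve $w_j$ in $s$ with a smooth probability density supported in $[-\tau_j/8,\tau_j/8]$, and call the result $\bar w_j$. Apply Lemma 1 with $H=\mathbb R$, an isometry $J$, and

$$
\Phi(\theta,z)=-\frac12\theta^2+\sum_{j\ge1}2^{-j}\bar w_j\Bigl(z_j,\frac12+\frac\theta j\Bigr).
$$

This function is differentiable in $\theta$, so the $T$-optimal values are unique. For $j\ge4|\theta|$, Theorem 4(b) gives $r\le300\sqrt{\tau_j}$ and points $b^\pm$ within $r$ of $b$ that differ from $b$ only in the $j$th component. For large $j$ they belong to $D$, and

$$
\|\pi y(b^+)-\pi y(b^-)\|\ge\frac{2^{-j}r^{2/3}}{4j}\ge\frac{4^{j-1}}j\,\omega(r).
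$$

The assertion follows as before. ∎

With $\omega(r)=r^\gamma/\log(e+1/r)$, a single program excludes every Hölder exponent larger than $\gamma$. Theorems 9 and 10 thus give the exponents announced in the introduction.

We finally return to arbitrary Banach spaces. There differentiability can fail everywhere even when the data are smooth and all solutions are unique.

**Theorem 11.** *Let $Z_+$ be well based, and suppose that $Y$ or $Z$ is infinite-dimensional. There is a program with $f$ of class $C^1$ and $g$ linear with the following properties. For every weight $T$ and every $b\in V$, the $T$-optimal solution $x_b$ and the Lagrange $T$-multiplier exist, are unique and depend continuously on $(T,b)$. Nevertheless, some $d\in Z$ satisfies*

$$
\limsup_{t\downarrow0}\frac{\|f(x_{b+td})-f(x_b)\|}t=\infty .
$$

*When $Z=\mathbb R$, the adjacent derivative of $\Lambda(T,\cdot)$ is empty at every point and in every nonzero direction.*

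*Consequently, for well based $Y_+$ and $Z_+$, the following are equivalent:*

(i) *every regular program has a pair $(T,b)\in\Theta\times V$ such that some selection of $\Lambda(T,\cdot)$ is Gâteaux differentiable at $b$;*

(ii) *both $Y$ and $Z$ are finite-dimensional.*

*Proof.* Choose $(H_j,h_j,\tau_j)$ successively by Theorem 8, with

$$
R=j,\qquad \delta=\min(4^{-j},\tau_1,\dots,\tau_{j-1}),\qquad N=8^j(M_j+j),
$$

where $M_j$ bounds the second derivatives of $h_1,\dots,h_{j-1}$. Normalize $Ty_0=1$.

*Case 1: $\dim Y=\infty$.* Use Theorem 8(a), and replace $h_j(p,s)$ by $h_j(p,-s)$ for odd $j$. By (F3) there are maps $J_j:H_j\to Y_0$ with $2^{-j}|x|\le\|J_jx\|\le2^{1-j}|x|$. Let $H$ be the orthogonal sum of the $H_j$, and put $Jx=\sum J_jx_j$. Fix a norm-one functional $z^*\in Z^*$, and apply Lemma 1 to the $C^1$ function

$$
\Phi(\theta,z)=-|\theta|^2+z^*(z)^2-\sum_j2^{-j}h_j\bigl(\theta_j,z^*(z)\bigr).
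$$

With $\theta=J^*T$ and $s=z^*(b)$, this gives

$$
\pi f(x_b)=-2J\theta-\sum_j2^{-j}J_j\nabla h_j(\theta_j,s).
$$

Let $j\ge|\theta|$ be even, and take $t_0$ from Theorem 8(a). Increase $s$ by $t\in[t_0,2t_0]$. The $j$th term changes in norm by at least $2^j(M_j+j)t$. The earlier terms change by at most $M_jt$ in total, and the later ones by at most $\tau_j\le t$. Hence $\pi f(x_b)$ changes by at least $jt$. Odd $j$ give the same estimate for decrements of $s$. Thus any $d$ with $z^*(d)\neq0$ has the required property.

Suppose that $Z=\mathbb R$ and $d\neq0$. In the definition of the adjacent derivative use the steps $3t_0/(2|d|)$, taking $j$ of the appropriate parity. The perturbed increments eventually have length in $[t_0,2t_0]$. The difference quotients are therefore unbounded, and the derivative is empty.

*Case 2: $\dim Z=\infty$.* Use Theorem 8(b). Applying (F3) in $Z^*$ and taking adjoints gives maps $J_j:Z\to H_j$ with $\|J_j\|\le2^{1-j}$ such that the image of the unit ball contains the closed ball of radius $2^{-j-1}$. Apply Lemma 1 with $H=\mathbb R$, an isometry $J$, and

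$$
\Phi(\theta,z)=-\theta^2+\sum_j\bigl(|J_jz|^2+2^{-j}h_j(J_jz,\theta)\bigr).
$$

Then $\pi f(x_b)=J\xi(b)$, where

$$
\xi(z)=-2\theta+\sum_j2^{-j}h_j'(J_jz,\theta)
$$

is continuous on all of $Z$.

Put $\rho_j=2^{j+1}\tau_j$, which tends to zero. On any closed ball of radius $\rho_j$ centered in $D$, the $j$th term of $\xi$ has oscillation at least $2^{j-1}(M_j+j)\rho_j$. The earlier terms contribute at most $2M_j\rho_j$, and the later ones at most $\rho_j$. For $j\ge2$, the oscillation of $\xi$ on the ball is therefore at least $j\rho_j$.

Fix $b\in D$, and consider the closed sets

$$
C_n=\{d\in Z:\ |\xi(b+td)-\xi(b)|\le nt\ \text{ for }0<t\le1/n\}.
$$

Suppose that $C_n$ contains a closed ball with center $d_0$ and radius $\varepsilon$. Take $t=\rho_j/\varepsilon$ with $j$ large. The oscillation of $\xi$ on the ball with center $b+td_0$ and radius $\rho_j$ is then at most $2n\rho_j/\varepsilon$, a contradiction. By Baire's theorem, some $d$ lies outside every $C_n$, as required.

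The final equivalence follows from these examples and Theorem 9(a). ∎

**Remark 12.** In [3], a dual solution $G_b$ associated with $x_b$ satisfies $f(x_b)=\psi(T,G_b)-G_b(b)$, where $\psi$ takes values in a fixed supplement of $\operatorname{Ker}T$. The component of $f(x_b)$ in $\operatorname{Ker}T$ is thus that of $-G_b(b)$, while $Tf(x_b)$ is locally Lipschitz in $b$. It follows that, for the programs of Theorem 11, no selection of associated dual solutions is Gâteaux differentiable at any point. The sensitivity of the dual solution, which enters the formula of [3], can therefore fail to exist in this sense for every $T$ and every $b$.
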